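# Unique And Stable Histograms Of Graph Spectral Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Verma and Zhang proved that a graph is determined by its matrix of $f$-spectral distances. The feature they compute, however, is a *histogram* of this matrix, which forgets the positions of the entries and rounds their values. We prove that the histogram, at an explicit binwidth, still determines almost every graph when $f$ decays steeply at the low end of the spectrum. This includes the heat diffusion distance at every fixed time. At a suitable time depending on the number $N$ of vertices, $(\log N)^{2+o(1)}$ bits of each distance suffice. For the harmonic distance with an added low-pass term, polynomially many bins determine any prescribed fraction (below one) of all graphs, while every filter needs $\Omega(N^2)$ bins. An efficient algorithm recovers the graph even if every distance is perturbed adversarially.

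## 1 Introduction

A graph feature should not depend on the ordering of the vertices, and should lose as little else as possible. Verma and Zhang [1] build such a feature from the *family of graph spectral distances* (FGSD) in three steps. They compute a distance matrix $\mathcal S_f$, pass to the multiset $\mathcal R$ of its entries, and output a histogram $\mathcal F$ of $\mathcal R$. Their main theorem states that $\mathcal S_f$ determines a connected weighted graph when $f$ is injective.

That theorem covers only the first step. The second step discards the pair of vertices to which each distance belongs, and the third discards all but its leading digits. Even a uniqueness theorem for $\mathcal R$ would not tell us how many digits to keep.

Some graphs are necessarily lost. In a connected strongly regular graph, $f(L)$ is a linear combination of $I$, $J$ and the adjacency matrix, with coefficients fixed by the parameters. The Shrikhande graph and the $4\times4$ rook's graph therefore have the same $\mathcal R$ for every $f$. We show that for suitable $f$ such losses are rare, through all three steps. **Our contributions are:**

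- A uniqueness theorem for the histogram $\mathcal F$ of almost every simple graph, against all other simple graphs.
- A recovery algorithm that tolerates arbitrary shuffling and bounded adversarial errors.
- Histograms of polynomial dimension that identify graphs, and a quadratic lower bound on the dimension.
- A proof that the Fiedler vector of a random graph has no short additive relations, even up to an inverse polynomial error.

## 2 Related Work

Three lines of work are relevant. The first concerns spectral invariants. Xu, Zhou and Pan [2] construct graphs with equal multisets of harmonic distances, and Zhang, Zhao and Maron [3] bound the worst-case power of spectral distances by Weisfeiler–Leman tests. Almost all graphs are identified by combinatorial degree information [4]. Arvind, Fuhlbrück, Köbler and Verbitsky [5] show that eigenvalues together with eigenspace angles also suffice, and Xiang [6] recently proved this for the generalized spectrum. These two spectral theorems use exact data of a different kind. We know of no earlier theorem identifying almost all graphs from an FGSD histogram of explicit binwidth.

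The second line is unlabeled distance geometry. Boutin and Kemper [7] show that generic point configurations are determined by their multisets of distances; see [8, 9] for reconstruction algorithms. We borrow from this literature the idea of recognizing triangles through relations between lengths. Its theorems do not apply directly here. The FGSD embedding has $N$ points in dimension $N-1$, where distances obey no algebraic relation, and the points come from a discrete object.

The third line is random matrix theory. Our proof follows the scheme of Rudelson and Vershynin [10, 11], in which structured vectors are first excluded and small ball estimates are then applied. It uses the level set and dual set arguments of Halász [12] and Nguyen and Vu [13], and decoupling as in Costello, Tao and Vu [14]. Reshuffling the neighbors of two vertices has been used for random Laplacians by Nguyen and Wood [15]; see also the eigenvalue gap bounds of [16]. For Gaussian weights, extreme Laplacian eigenvalues are analyzed in [17].

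## 3 Graph Spectral Distances and Their Histogram

**Basic Setup and Notations**: Graphs are simple, with vertex set $V=\{1,\dots,N\}$, adjacency matrix $A$ and Laplacian $L$. The eigenvalues of $L$ are $0=\lambda_0\le\lambda_1\le\dots\le\lambda_{N-1}$, with orthonormal eigenvectors $\phi_k$. We write $J=\mathbf 1\mathbf 1^T$ and $\Pi=I-J/N$. Fractions of graphs refer to the uniform distribution on graphs with vertex set $V$. Logarithms are natural. Put

$$\sigma=\sqrt{\frac{N}{\log N}},\qquad \Delta=\sqrt{\frac{N\log N}{2}},\qquad b_N=\frac N2-\Delta+\frac{\sigma\log\log N}{\sqrt{32}},$$

$$\mathcal I=\Big[\tfrac N2-\sqrt{N\log N},\ \tfrac N2+\sqrt{N\log N}\Big].$$

Typically $\mathcal I$ contains the nonzero spectrum, and $\lambda_1$ fluctuates around $b_N$ on the scale $\sigma$.

**FGSD Histogram**: A *filter* is a function $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$. It may depend on $N$ but not on the graph. Following [1], let

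$$\mathcal S_f(x,y)=\sum_k f(\lambda_k)\big(\phi_k(x)-\phi_k(y)\big)^2 .$$

Let $\mathcal R$ be the multiset of these values over the $\binom N2$ pairs of distinct vertices. The histogram $\mathcal F$ of binwidth $h$ counts the elements of $\mathcal R$ in each bin $[jh,(j+1)h)$. We keep the bins that meet $[0,2\sup_{\mathcal I}f]$ and merge the rest into one overflow bin. We say that $\mathcal F$ *determines* $G$ if every graph with the same histogram is isomorphic to $G$.

**Steep Filters**: A filter has *slope* $\kappa>0$ if $f(\lambda)-f(\lambda')\ge\kappa(\lambda'-\lambda)$ for all $\lambda<\lambda'$ in $\mathcal I$. It is *$K$-steep* if

$$f(\lambda+\sigma/K)\le N^{-60}f(\lambda)\qquad\text{whenever }|\lambda-b_N|\le K\sigma .$$

**Separated Graphs**: A graph is *separated* if it has the following two properties.

- **(G1)** The eigenvalues $\lambda_1,\dots,\lambda_{N-1}$ lie in $\mathcal I$, at distance at least $1$ from its endpoints.
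- **(G2)** The eigenvalue $\lambda_1$ is simple, and $|c\cdot\phi_1|>N^{-26}$ for all nonzero $c\in\mathbb Z^V$ with $c\cdot\mathbf 1=0$ and $\|c\|_1\le6$.

## 4 Uniqueness of the Histogram

All proofs are in the supplementary material.

**Theorem 1 (Uniqueness of the FGSD Histogram)** *For every $\eta>0$ there are $K\ge1$ and $N_0$ with the following property. Let $N\ge N_0$, let $f$ be a $K$-steep filter of slope $\kappa$, and let $0<h\le\kappa/(2N)$. Then the histogram of binwidth $h$ determines at least a fraction $1-\eta$ of the graphs on $N$ vertices.*

**Implications**: For these graphs, the conclusion of [1, Theorem 1] needs neither the positions of the entries nor their exact values. The heat filter $e^{-2t\lambda}$ with any fixed real $t>0$ is $K$-steep for every $K$ once $N$ is large. Its histogram therefore determines a fraction $1-o(1)$ of all graphs.

## 5 Stability of the Recovery

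Theorem 1 combines a deterministic statement with a probabilistic one.

**Theorem 2 (Stable Recovery)** *Let $N$ be large and let $G$ be separated. Let $f$ have slope $\kappa$ and satisfy $f(\lambda_2)\le N^{-60}f(\lambda_1)$. Given the elements of $\mathcal R$ in any order, each changed by at most $\kappa/(2N)$, Algorithm 1 below returns a graph isomorphic to $G$.*

**Implications**: The stability theorems of [1] bound how far the distances can move when the graph changes. Theorem 2 gives a bound in the opposite direction. If two non-isomorphic graphs satisfy its hypotheses, their sorted distance lists differ by more than $\kappa/N$ in some position.

**Theorem 3 (Fiedler Value and Vector of a Random Graph)** *Let $G$ be uniformly random.*

*(a) For every $\eta>0$ there is $K\ge1$ such that, for large $N$, with probability at least $1-\eta$,*
$$|\lambda_1-b_N|\le K\sigma\qquad\text{and}\qquad\lambda_2-\lambda_1\ge\sigma/K .$$

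*(b) With probability $1-o(1)$, the graph $G$ is separated.*

**Implications**: By (a), a steep filter places the vertices very close to a line. By (b), their distances along this line reveal which pair of vertices each number belongs to. The small deviations from the line then encode the edges. Part (b) is the main technical step.

## 6 Dimension of the Histogram

**Theorem 4 (Number of Bins)** *Let $\eta$ and $K$ be as in Theorem 1, and let $N$ be large.*

*(a) Let $\alpha\ge60K$. Take $f(\lambda)=e^{-2t\lambda}$ with $t=\alpha N^{-1/2}\log^{3/2}N$, or $f(\lambda)=\lambda^{-p}$ with $p=\alpha N^{1/2}\log^{3/2}N$. Then a histogram with $\exp(O(\alpha\log^2N))$ bins determines a fraction at least $1-\eta$ of all graphs. The fraction is $1-o(1)$ if $\alpha\to\infty$.*

*(b) Let $\beta=61(2K^2+1)$, $\gamma=61K\sigma^{-1}\log N$, and*
$$f(\lambda)=\frac{1}{1+e^{\gamma(\lambda-b_N+K\sigma)}}+\frac{N^{-\beta}}{\lambda}.$$
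*Then a histogram with $O(N^{\beta+3})$ bins determines a fraction at least $1-\eta$ of all graphs.*

*(c) For each integer $j\in\mathcal I$, let $f_j(\lambda)=(1+e^{\lambda-j})^{-1}+N^{-62}/\lambda$. The histograms of these filters with binwidth $N^{-66}$ have at most $N^{68}$ bins in total. Together they determine a fraction $1-o(1)$ of all graphs.*

*(d) For every filter, a histogram with at most $N(N-1)/10$ bins determines only a fraction $o(1)$ of all graphs.*

**Implications**: Measure precision by the logarithm of the number of bins. By (b) and (d), the precision needed by the best filter to determine 99% of all graphs is $\Theta(\log N)$ bits per distance. We have not optimized the exponents.

## 7 Computation of the Graph from Its Histogram

Replace each element counted by $\mathcal F$ with the left endpoint of its bin, and run the following procedure. It uses polynomially many arithmetic operations and square roots, one eigendecomposition, and $N-1$ evaluations of $f^{-1}$.

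**Algorithm 1** Recovering $G$ from an unordered list $s_1,\dots,s_{\binom N2}$.

1. Set $\ell_i=\sqrt{\max(s_i,0)}$ and $\ell_*=\max_i\ell_i$.
2. Mark a triple $\{i,j,k\}$ of distinct positions if, in some order, $|\ell_i+\ell_j-\ell_k|\le N^{-27}\ell_*$. Call two positions *adjacent* if a marked triple contains both.
3. For each marked triple and each choice of two members $i,j$, form a set consisting of $i$, $j$ and all positions adjacent to both, except the third member of the triple. Use the distinct sets so obtained as vertices.
4. Build a symmetric matrix $\widehat{\mathcal S}$ with zero diagonal, placing $s_i$ at the two sets that contain $i$.
5. Let $g$ be the inverse of $f|_{\mathcal I}$, extended to a $(1/\kappa)$-Lipschitz function on $\mathbb R$. Apply $g$ to $-\frac12\Pi\widehat{\mathcal S}\Pi$ as an operator on $\mathbf 1^\perp$, and extend by zero on $\mathbf 1$. Round the entries and return the graph with this Laplacian.

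## 8 Conclusion

For steep filters and almost every graph, the uniqueness of the FGSD matrix survives shuffling, rounding and small errors, and logarithmic precision can be enough. The results are asymptotic and concern the uniform distribution on graphs. The pure harmonic and biharmonic filters are not steep, so our theorems do not cover their histograms. Deciding whether polynomially many bins suffice for them is a natural next step.

---

# Supplementary Material

Throughout, $N$ is sufficiently large.

## 1 Proof of Theorem 1

We use Theorems 2 and 3, which are proved below. Take $K$ from Theorem 3(a) applied with $\eta/4$. Let $\mathcal G$ be the set of separated graphs that satisfy the two inequalities there. It is closed under isomorphism and contains a fraction at least $1-\eta/3$ of all graphs.

For $G\in\mathcal G$, steepness and monotonicity give $f(\lambda_2)\le N^{-60}f(\lambda_1)$. All distances are at most $2f(\lambda_1)$, so the overflow bin is empty. By Theorem 2, non-isomorphic members of $\mathcal G$ have different histograms.

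Put $n_0=2^{\binom N2}/N!$. There are $(1+o(1))n_0$ isomorphism classes of graphs on $N$ vertices [18, Chapter 9], and at least $(1-\eta/3)n_0$ of them lie in $\mathcal G$. Hence at most $(\eta/3+o(1))n_0$ classes lie outside $\mathcal G$. Each shares its histogram with at most one class in $\mathcal G$, and each class has at most $N!$ members. A graph of another order has a different total count. The fraction of graphs that are not determined is therefore at most $2\eta/3+o(1)$. ∎

## 2 Proof of Theorem 2

**Recovering the positions**: Write $\phi=\phi_1$ and $F=f(\lambda_1)$. Since $\lambda_2+1\in\mathcal I$, we have $f(\lambda_2)\ge\kappa$. Also $\sum_k(\phi_k(x)-\phi_k(y))^2=2$ for $x\ne y$. If position $i$ comes from the pair $\{x,y\}$, it follows that

$$\big|s_i-F(\phi(x)-\phi(y))^2\big|\le3f(\lambda_2),$$

and hence

$$\big|\ell_i/\sqrt F-|\phi(x)-\phi(y)|\big|\le2N^{-30}.$$

As $\phi$ is a unit vector orthogonal to $\mathbf 1$, we have $N^{-1/2}\le\max\phi-\min\phi\le\sqrt2$. Thus $\frac12N^{-1/2}\le\ell_*/\sqrt F\le2$.

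If three pairs form a triangle, one of their three lengths $|\phi(x)-\phi(y)|$ is the sum of the other two. The triple is then marked, because $6N^{-30}\sqrt F\le N^{-27}\ell_*$.

If three distinct pairs do not form a triangle, they form a forest. Every signed sum of their vectors $e_x-e_y$ is then a nonzero vector $c$ as in (G2). In every order,

$$|\ell_i+\ell_j-\ell_k|\ge(N^{-26}-6N^{-30})\sqrt F>N^{-27}\ell_* .$$

So the marked triples are exactly the triangles, and adjacent positions are exactly the pairs that share a vertex. The pairs adjacent to both $\{x,y\}$ and $\{x,z\}$ are $\{y,z\}$ and the other pairs containing $x$. Step 3 therefore finds the $N$ stars. After relabeling the vertices, every entry of $\widehat{\mathcal S}-\mathcal S_f$ has absolute value at most $\kappa/(2N)$.

**Recovering the edges**: We use the identity $f(L)=-\frac12\Pi\mathcal S_f\Pi$ of [1]. It follows from $\mathcal S_f(x,y)=f(L)_{xx}+f(L)_{yy}-2f(L)_{xy}$ and $f(L)\mathbf 1=0$. It gives

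$$\big\|-\tfrac12\Pi\widehat{\mathcal S}\Pi-f(L)\big\|_{\rm F}\le\kappa/4 .$$

For symmetric operators $X,Y$ with orthonormal eigenpairs $(x_i,u_i)$ and $(y_j,v_j)$,

$$\|g(X)-g(Y)\|_{\rm F}^2=\sum_{i,j}(g(x_i)-g(y_j))^2(u_i\cdot v_j)^2\le\kappa^{-2}\|X-Y\|_{\rm F}^2 .$$

On $\mathbf 1^\perp$ we have $g(f(L))=L$. The matrix in Step 5 is thus within $1/4$ of $L$ in every entry, and rounding returns $L$. ∎

## 3 Proof of Theorem 3

**Notations**: Put $W=A-(J-I)/2$ and $\xi=W\mathbf 1$, so that $\xi_a$ is the degree of $a$ minus $(N-1)/2$. Let

$$H=\operatorname{diag}(\xi)-W=L-\tfrac N2\Pi .$$

Then $H\mathbf 1=0$, the eigenvalues of $H$ on $\mathbf 1^\perp$ are $\lambda_k-N/2$, and $\|H\|\le N/2$. Unmarked norms are Euclidean or operator norms. We write $\langle t\rangle$ for the distance from $t$ to $\mathbb Z$, and $\mathrm e(t)=e^{2\pi it}$. Note that $|\cos\pi t|\le\exp(-\langle t\rangle^2)$. The abbreviation "whp" means with probability $1-o(1)$.

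Besides Hoeffding's inequality, with and without replacement, we use two standard results.

- **Norm bound** [19, Section 4.4]. There is an absolute constant $C$ such that, for each fixed $U\subseteq V$ and $t>0$, $\Pr\big[\|W_{UU}\|>C(\sqrt{|U|}+t)\big]\le4e^{-t^2}$.
- **Extreme degrees** [18, Chapter 3]. Let $d_{(1)}\le d_{(2)}$ be the two smallest degrees. Then $(d_{(1)}-b_N)/\sigma$, $(d_{(2)}-b_N)/\sigma$ and $\sigma/(d_{(2)}-d_{(1)})$ are bounded in probability as $N\to\infty$. The results there are stated for the largest degrees and transfer by complementation.

Call $G$ *tame* if $\|W\|\le2C\sqrt N$, $\|\xi\|_\infty\le\sqrt N\log N$, and at most $N/\log^2N$ vertices have $\xi_a<-\Delta/4$. Then

$$\Pr[G\text{ is not tame}]=N^{-\omega(1)}.\tag{1}$$

The first two conditions follow from the norm bound and Hoeffding's inequality. For the third, let $s=\lceil N/\log^2N\rceil$. The sum of $\xi_a$ over a fixed set of size $s$ is below $-s\Delta/4$ with probability at most $\exp(-s\log N/64)$, and there are only $\exp(O(s\log\log N))$ such sets.

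### 3.1 The two lowest eigenvalues

Hoeffding's inequality gives $\Pr[|\xi_a|>\theta\Delta]\le2N^{-\theta^2}$. Hence whp $\|\xi\|_\infty$ and $\|H\|$ are at most $(1+o(1))\Delta$. This proves (G1).

Let
$$S=\{a:\xi_a<-0.95\Delta\},\qquad T=V\setminus S,\qquad U=\{a:|\xi_a|>\Delta\log^{-1/4}N\}.$$
By Markov's inequality, whp $|S|\le N^{0.1}$ and $|U|\le N/\log^2N$. The norm bound, with a union bound over sets of size $\lfloor N/\log^2N\rfloor$, gives $\|W_{UU}\|=o(\sqrt N)$ whp. Since $S\subseteq U$,

$$\|H_{TT}W_{TS}\|\le\|W\|^2+\Delta(\log N)^{-1/4}\|W\|+\|\xi\|_\infty\|W_{UU}\|=o(\Delta\sqrt N).$$

Whp all off-diagonal entries of $W^2$ are at most $\sqrt N\log N$ in absolute value. Then $W_{ST}W_{TS}=\frac N4I+o(N)$ in operator norm.

Let $z=-(1+o(1))\Delta$. Then $H_{TT}-z\succeq0.04\Delta I$, and

$$(H_{TT}-z)^{-1}=-z^{-1}I+z^{-1}(H_{TT}-z)^{-1}H_{TT}.$$

We have $N/\Delta=\sqrt2\sigma$ and $\|W_{SS}\|\le|S|=o(\sigma)$. The Schur complement of $H-z$ on $S$ is therefore

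$$H_{SS}-z-W_{ST}(H_{TT}-z)^{-1}W_{TS}=\operatorname{diag}(\xi_S)-\Big(z+\frac N{4\Delta}\Big)I+o(\sigma).$$

It has as many negative eigenvalues as $H-z$. The two smallest entries $\xi_{(1)},\xi_{(2)}$ of $\xi$ are whp $-(1+o(1))\Delta$. Take $z$ on either side of $\xi_{(i)}-N/(4\Delta)$ and apply Weyl's inequality. This gives, whp,

$$\lambda_i=d_{(i)}-\frac N{4\Delta}+o(\sigma),\qquad i=1,2 .$$

Part (a) now follows from the result on extreme degrees. It remains to prove (G2).

### 3.2 Counting integer vectors

Let $Z\subseteq V$ have size $m\ge N/5$, and let $L_Z$ be the Laplacian of the subgraph induced on $Z$. Call $q\in\mathbb Z^Z$ *spread* if no value is taken at $m-N/\log^2N$ or more coordinates.

**Lemma 1** *Summing over all spread $q$ with $\|q\|_\infty\le N^{27}$,*
$$\sum_q\max_y\Pr[L_Zq=y]\le N^{-m/11}.$$

**Proof**: Let $\ell=N^{28}$ and $\Theta=\ell^{-1}\mathbb Z/\mathbb Z$. For a given $q$, let $\Theta_q$ be the set of $\theta\in\Theta$ with

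$$\frac1{m^2}\sum_{a,b\in Z}\langle\theta(q_a-q_b)\rangle^2\le N^{-1/4}.$$

Put $\rho=|\Theta_q|/\ell$. Since $0\in\Theta_q$, we have $\rho\ge1/\ell$.

*The probability for one vector.* Let $\theta\notin\Theta_q$ and $a\in Z$. By the triangle inequality, the mean of $\langle\theta(q_a-q_b)\rangle^2$ over $b\in Z$ exceeds $N^{-1/4}/4$. Apply Hoeffding's inequality to a random subset, with a union bound over $(\theta,a)$. We obtain $Z_0\subseteq Z$ of size $\lceil N^{3/4}\rceil$ such that

$$\sum_{b\in Z_0}\langle\theta(q_a-q_b)\rangle^2\ge\sqrt N/8\qquad\text{for all }\theta\notin\Theta_q,\ a\in Z .$$

For $a\in Z\setminus Z_0$, Fourier inversion modulo $\ell$ shows that $\sum_{b\in Z_0}A_{ab}(q_a-q_b)$ takes each value with probability at most

$$\frac1\ell\sum_{\theta\in\Theta}\prod_{b\in Z_0}|\cos\pi\theta(q_a-q_b)|\le\rho+e^{-\sqrt N/8}\le2\rho .$$

These sums are independent of each other and of the edges inside $Z\setminus Z_0$. Hence

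$$\max_y\Pr[L_Zq=y]\le(2\rho)^{m-|Z_0|}\le e^{o(N)}(2\rho)^m.\tag{2}$$

*The number of vectors.* Let $n=\lceil\log^2N\rceil$. By Hoeffding's inequality we can choose $\theta_1,\dots,\theta_n\in\Theta_q$ so that, for every residue $j$ modulo $\ell$, the quantity

$$\nu(j)=\frac1n\sum_i\langle\theta_ij\rangle^2$$

is within $1/100$ of the mean of $\langle\theta j\rangle^2$ over $\Theta_q$. If $\nu(j)\le1/100$, the mean of $\cos2\pi\theta j$ over $\Theta_q$ is at least $1-2\pi^2/50>1/2$. By Parseval's identity, at most $4/\rho$ residues have this property.

Put $k=\lfloor N^{1/10}\rfloor$ and
$$Q=\{j\in\mathbb Z:\ |j|\le2N^{27},\ \nu(j)\le1/(100k^2)\}.$$
The function $\sqrt\nu$ is subadditive, so $\nu\le1/100$ on the $k$-fold sumset of $Q$. This sumset lies in $(-\ell/2,\ell/2)$ and has at least $k(|Q|-1)$ elements. Thus $|Q|-1\le4/(k\rho)$.

The mean of $\nu(q_a-q_b)$ over $a,b\in Z$ is at most $N^{-1/4}$. So for some $b$, we have $q_a-q_b\in Q$ for all but at most $100N^{0.95}$ vertices $a$. Since $q$ is spread, $Q\ne\{0\}$. Hence $|Q|\le8/(k\rho)$.

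There are $e^{o(N)}$ choices for $\rho$, the $\theta_i$, the value $q_b$, the exceptional vertices and their values. Given these, there are at most $(8/(k\rho))^m$ choices for $q$. By (2), the sum is at most $e^{o(N)}(16/k)^m\le N^{-m/11}$. ∎

### 3.3 Solutions are far from integer vectors

**Lemma 2** *Fix vertices $x\ne y$ and condition on all edges meeting them. Fix $z\in[-2\Delta,-\Delta/2]$, a vector $r\in\mathbb R^V$, and a set $Z\subseteq V\setminus\{x,y\}$ of size $m\ge N/5$. The probability that $G$ is tame and some $w\in\mathbb R^V$ satisfies all three conditions below is at most $e^{-N/10}$.*

1. *$((H-z)w)_a=r_a$ for all $a\ne x,y$, and $\|w\|_\infty\le N^{26}$.*
2. *Two coordinates of $w$ outside $\{x,y\}$ differ by at least $N$.*
3. *$\sum_{a\in Z}\langle w_a-w_x\rangle^2\le\log^2N$.*

**Proof**: Suppose that $G$ is tame and $w$ is such a vector. For $a\in Z$, let $q_a$ be a nearest integer to $w_a-w_x$. Put

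$$S=\{x,y\}\cup\{a\notin Z:\xi_a<-\Delta/4\},\qquad T=V\setminus(Z\cup S).$$

Tameness gives $H_{TT}-z\succeq(\Delta/5)I$. Define $\hat w$ as follows. On $S$, round $w$ to multiples of $1/N$. On $Z$, set $\hat w_a=\hat w_x+q_a$. On $T$, solve the equations $((H-z)\hat w)_T=r_T$.

The restriction of $\hat w-w$ to $Z\cup S$ has norm at most $\log N+1$. Its restriction to $T$ is obtained from this by applying $(H_{TT}-z)^{-1}W_{T,Z\cup S}$, which has norm $o(1)$. So $\|\hat w-w\|\le2\log N$. As $\|H-z\|\le2\sqrt N\log N$,

$$\big\|((H-z)\hat w-r)_Z\big\|\le4\sqrt N\log^2N.\tag{3}$$

Since $|S|\le N/\log^2N+2$, there are $e^{o(N)}$ possibilities for $(S,\hat w_S)$. We take a union bound over these and over $q$, ignoring choices for which $H_{TT}-z$ is singular.

**Case I**: $q$ is spread. Condition on all edges that are not inside $Z$. Then $(S,\hat w_S,q)$ determines $\hat w$. Since $L_Z\hat w_Z=L_Zq$, inequality (3) places the integer vector $L_Zq$ in a fixed ball of radius $4\sqrt N\log^2N$. By a volume estimate, this ball has at most $(\log N)^{3m}$ integer points. By Lemma 1, this case has probability at most

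$$e^{o(N)}(\log N)^{3m}N^{-m/11}\le e^{-N}.$$

**Case II**: $q$ is constant on a set $Z'\subseteq Z$ with $|Z\setminus Z'|\le N/\log^2N$. There are $e^{o(N)}$ choices of $(Z',q)$. The vector $\hat w$ is constant on $Z'$. By condition 2, some vertex $b\notin Z'\cup\{x,y\}$ satisfies $|\hat w_b-\hat w_a|\ge N/3$ for $a\in Z'$.

Fix $b$, and condition on all edges except those between $b$ and $Z'$. Because $\hat w$ is constant on $Z'$, the equations defining $\hat w_T$ depend on these edges only through their number. There are thus at most $N$ candidates for $\hat w$.

Fix a candidate with $|\hat w_b-\hat w_a|\ge N/3$ on $Z'$. For $a\in Z'$, the only unexposed edge on which $((H-z)\hat w)_a$ depends is $ab$, and flipping it changes this coordinate by at least $N/3$. So (3) allows at most one value of $A_{ab}$ for each $a\in Z'$. This case has probability at most $e^{o(N)}2^{-N/5}$.

The two bounds add up to less than $e^{-N/10}$. ∎

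### 3.4 A joint small ball estimate

Fix $x\ne y$ and $z\in[-2\Delta,-\Delta/2]$. Let $v=e_x-e_y$, and let $P$ be the orthogonal projection onto $v^\perp$. Put

$$B=P(H-z)|_{v^\perp},\qquad u=PHv .$$

Let $D$ be the set of vertices other than $x,y$ that are adjacent to exactly one of them. Let $\mathcal C$ be the $\sigma$-field generated by $A_{xy}$, the edges avoiding $x$ and $y$, and the sums $A_{ax}+A_{ay}$ for $a\ne x,y$.

The quadratic form of $L$ on vectors with $w_x=w_y$ is determined by $\mathcal C$. Hence so is $B$, and so are $D$ and $v^T(H-z)v$. Given $\mathcal C$, the signs $\varepsilon_a=A_{ax}-A_{ay}$, $a\in D$, are independent and uniform, and

$$u=\sum_{a\in D}\varepsilon_a\Big(\frac{e_x+e_y}2-e_a\Big).\tag{4}$$

Let $\mathcal B\in\mathcal C$ be the event that $B\succeq N^{-2}I$, that $|D|\ge2N/5+2$, and that $x,y$ have at least $N/5$ common neighbors and at least $N/5$ common non-neighbors. Fix $c$ as in (G2), not parallel to $v$. Then $Pc$ is a nonzero half-integer vector, so $\|Pc\|\ge1/2$. On $\mathcal B$, define

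$$X=(Pc)^TB^{-1}u-c\cdot v,\qquad Y=u^TB^{-1}u-v^T(H-z)v .$$

**Lemma 3** *With $\delta=N^{-22}$, and uniformly in $x,y,z,c$,*
$$\Pr\big[\mathcal B,\ |X|\le\delta,\ |Y|\le\delta\big]=O(N^8\delta^2).$$

**Proof**: Split $D$ by a fixed rule into sets $Z$ and $Z_2$, each of size at least $N/5$ on $\mathcal B$.

*Step 1: a product of cosines.* Let $r$ be a vector determined by $D$ and by randomness independent of $G$. Suppose that $r$ is orthogonal to $v$ and $\mathbf 1$, is supported on $D\cup\{x,y\}\cup\operatorname{supp}c$, and satisfies $N^4\le\|r\|\le N^{24}$. We claim that $w=B^{-1}r$ satisfies

$$\mathbb E\Big[1_{\mathcal B}\prod_{a\in Z}|\cos\pi(w_a-w_x)|\Big]=N^{-\omega(1)},\tag{5}$$

uniformly in all choices.

On $\mathcal B$, condition 1 of Lemma 2 holds. We also have $w_x=w_y$, and $w\perp\mathbf 1$ because $0=r\cdot\mathbf 1=-z\,w\cdot\mathbf 1$.

Suppose that condition 2 fails. Choose a common neighbor $a$ and a common non-neighbor $a'$ of $x,y$ outside $\operatorname{supp}c$. Then $r_a=r_{a'}=0$, and subtracting the equations at $a$ and $a'$ gives $2(w_a-w_x)=O(N^2)$. All coordinates of $w$ are now within $O(N^2)$ of each other. As $w\perp\mathbf 1$, this yields $\|w\|=O(N^{2.5})$ and $\|r\|=O(N^{3.5})$, a contradiction.

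So conditions 1 and 2 hold on $\mathcal B$. By Lemma 2 and (1), the probability that $\mathcal B$ and condition 3 both hold is $N^{-\omega(1)}$. When condition 3 fails, the product is at most $\exp(-\log^2N)$. This proves (5).

*Step 2: the linear form.* Let $N^4\le|\theta|\le1/\delta$ and take $r=2\theta Pc$. By (4),
$$|\mathbb E(\mathrm e(\theta X)\mid\mathcal C)|=\prod_{a\in D}|\cos\pi(w_a-w_x)| .$$
Hence (5) gives

$$\big|\mathbb E\,1_{\mathcal B}\,\mathrm e(\theta X)\big|=N^{-\omega(1)}.\tag{6}$$

*Step 3: the quadratic form.* Let $N^4\le|\theta'|\le1/\delta$, and let $\theta$ be arbitrary. Split (4) as $u=u_1+u_2$ according to $Z$ and $Z_2$. Let $u_2',u_2''$ be copies of $u_2$ with fresh independent signs. Conditionally on $\mathcal C$, the Cauchy–Schwarz inequality gives

$$|\mathbb E\,\mathrm e(\theta X+\theta'Y)|^2\le\mathbb E_{u_1}\big|\mathbb E_{u_2}\mathrm e(\theta X+\theta'Y)\big|^2\le\mathbb E_{u_2',u_2''}\Big|\mathbb E_{u_1}\mathrm e\big(2\theta'u_1^TB^{-1}(u_2'-u_2'')\big)\Big| .$$

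The last modulus is the product in (5) for $r=4\theta'(u_2'-u_2'')$. This $r$ meets the requirements of Step 1 unless $u_2'=u_2''$, which has probability at most $2^{-N/5}$. Therefore

$$\big|\mathbb E\,1_{\mathcal B}\,\mathrm e(\theta X+\theta'Y)\big|=N^{-\omega(1)}.\tag{7}$$

*Step 4: Fourier inversion.* The function $\chi(t)=\sin^2(\pi t/2)/t^2$ is nonnegative and is at least $1$ on $[-1,1]$. Its Fourier transform is bounded and supported in $[-1,1]$. Thus

$$\chi(t/\delta)=\delta\int_{|\theta|\le1/\delta}\hat\chi(\delta\theta)\,\mathrm e(\theta t)\,d\theta .$$

Splitting the integral at $|\theta|=N^4$ and using (6), we get $\mathbb E\,1_{\mathcal B}\,\chi(X/\delta)=O(N^4\delta)$.

Now expand $\chi(Y/\delta)$ in $\mathbb E\,1_{\mathcal B}\,\chi(X/\delta)\chi(Y/\delta)$. The frequencies $|\theta'|<N^4$ contribute at most

$$O(N^4\delta)\cdot\mathbb E\,1_{\mathcal B}\,\chi(X/\delta)=O(N^8\delta^2).$$

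For the remaining frequencies, expand $\chi(X/\delta)$ as well. By (7), they contribute $N^{-\omega(1)}$. ∎

### 3.5 Excluding short relations

Put $\tau=N^{-26}$, $\phi=\phi_1$ and $\mu=\lambda_1-N/2$. By Section 3.1, whp $\lambda_2-\lambda_1\ge1$ and $\mu\in[-2\Delta,-\Delta/2]$. Whp the three counting conditions in $\mathcal B$ also hold for all pairs of vertices. Assume all this, and suppose that $|c\cdot\phi|\le\tau$ for some $c$ as in (G2).

There are $x,y$ such that $|\phi(x)-\phi(y)|\ge\frac12N^{-1/2}$ and $v=e_x-e_y$ is not parallel to $c$. Indeed, take vertices at which $\phi$ is largest and smallest. If their vector is parallel to $c$, replace a suitable one of them by any third vertex.

Write $\phi=sv+\psi$ with $\psi\perp v$, so that $|s|\ge\frac14N^{-1/2}$. We have $H-\mu\succeq I-\phi\phi^T$. Every unit vector $w\perp v$ therefore satisfies

$$w^T(H-\mu)w\ge1-\|\psi\|^2=2s^2\ge\frac1{8N}.$$

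Fix a $\tau$-net of $[-2\Delta,-\Delta/2]$ with at most $N^{27}$ points, and take $z$ in it with $|z-\mu|\le\tau$. Then $\mathcal B$ holds for $(x,y,z)$.

The vector $(H-z)\phi$ has norm at most $\tau$. Projecting it onto $v^\perp$ and pairing it with $v$ give, respectively,

$$\|\psi+sB^{-1}u\|\le N^2\tau,\qquad\big|s\,v^T(H-z)v+u\cdot\psi\big|\le\sqrt2\,\tau .$$

Since $\|u\|\le N$, these imply $|sY|=O(N^3\tau)$. Moreover,

$$c\cdot\phi=s\,c\cdot v+Pc\cdot\psi=-sX+O(N^2\tau).$$

Thus $|X|$ and $|Y|$ are $O(N^{3.5}\tau)$, and both are at most $\delta$.

There are $O(N^6)$ choices of $c$, at most $N^2$ choices of $(x,y)$, and at most $N^{27}$ choices of $z$. By Lemma 3, each choice has probability $O(N^{-36})$, and the total is $O(1/N)$. So (G2) holds whp, which completes the proof of Theorem 3. ∎

## 4 Proof of Theorem 4

With $h=\kappa/(2N)$, the number of bins is at most $4N\kappa^{-1}\sup_{\mathcal I}f+2$.

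**(a)** For the heat filter, $f(\lambda+\sigma/K)/f(\lambda)=N^{-2\alpha/K}$. For the polyharmonic filter and $0<\lambda\le N/2$, this ratio is at most $\exp(-p\sigma/(KN))=N^{-\alpha/K}$. Both filters are therefore $K$-steep.

In both cases $\log f$ varies by $O(\alpha\log^2N)$ on $\mathcal I$, and $|f'|\ge f/N$ there. We may take $\kappa=N^{-1}\min_{\mathcal I}f$, and Theorem 1 gives the claim. If $\alpha\to\infty$, the argument applies with every fixed $\eta$.

**(b)** Let $|\lambda-b_N|\le K\sigma$ and put $E=e^{-\gamma(\lambda-b_N+K\sigma)}$. Then $N^{-122K^2}\le E\le1$. Hence

$$f(\lambda)\ge E/2,\qquad f(\lambda+\sigma/K)\le N^{-61}E+N^{-\beta}\le2N^{-61}E .$$

So $f$ is $K$-steep. It has slope $N^{-\beta-2}$ and is at most $2$ on $\mathcal I$. Theorem 1 applies.

**(c)** Each $f_j$ has slope $N^{-64}$ and is at most $2$ on $\mathcal I$. This gives the bound on the number of bins and shows that the binwidth is small enough for Theorem 2.

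By Theorem 3, whp $G$ is separated and $\lambda_2-\lambda_1\ge\log^2N$. For such $G$, the largest $f_j$-distance lies between $f_j(\lambda_1)/N$ and $2f_j(\lambda_1)$.

Let $j$ be the least index whose histogram has an occupied bin with left endpoint at least $1/(4N)$. The index $\lceil\lambda_1\rceil$ qualifies, so $j<\lambda_1+1$. Consequently

$$f_j(\lambda_1)\ge\frac1{8N},\qquad f_j(\lambda_2)\le e^{1-\log^2N}+N^{-62}\le N^{-60}f_j(\lambda_1).$$

The index $j$ is read from the histograms alone, and Theorem 2 recovers $G$ from the $j$-th one. The joint feature thus distinguishes all non-isomorphic graphs in a family of density $1-o(1)$. The counting argument in the proof of Theorem 1 gives the claim.

**(d)** Let $M=\binom N2$. With $b\le M/5$ bins, there are at most

$$\binom{M+b}{b}\le(6e)^{M/5}\le2^{0.81M}$$

histograms. Each determines at most $N!$ labeled graphs, so the determined fraction is at most $N!\,2^{-0.19M}=o(1)$. ∎
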